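\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{remarks}{Remarks}

\title{Invariance of the Bouncy Hybrid Sampler from Its First Jump}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof that the Bouncy Hybrid Sampler of \citet{MS} leaves its target distribution invariant. We condition on the first jump, apply the product rule along one flow line, and integrate over the starting point. The argument needs no generator or core, no expansion in the number of jumps, and no reversal of paths. It holds for a continuously differentiable energy and an integrable bouncing field, and the same identity shows that the jumps do not accumulate.
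\end{abstract}

\section{Introduction}\label{sec:intro}

Piecewise deterministic Markov processes (PDMP) supply a growing collection of non-reversible Monte Carlo samplers. The first thing to prove about such a sampler is that it preserves the intended distribution. This note shows that, for a large family of them, a complete proof is no longer than the usual formal calculation.

\citet{MS} introduced the Bouncy Hybrid Sampler (BHS); see also the earlier, independent work of \citet[Section 2.4]{VBDD}. The family is indexed by a vector field $g$. It contains the Bouncy Particle Sampler (BPS) of \citet{PW} and \citet{BVD}, as well as the Randomized Hamiltonian Monte Carlo of \citet{BS}. The main result of \citet[Proposition 3]{MS} is that the product of the target and a Gaussian velocity law is stationary when the energy is continuously differentiable and $g$ is integrable.

Their proof checks, by integration by parts, that the generator applied to a differentiable function has mean zero. It then appeals to a criterion that requires this for a sufficiently large class of functions, which is left unspecified. Showing that differentiable functions are enough is the hard part, since a PDMP does not smooth its test functions. \citet{DGM} and \citet{H} develop theories of cores for this purpose, for continuously differentiable flows, and \citet{MN} follow the core route for a tempered BPS.

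Other proofs are available for particular flows. For straight lines, the supplement of \citet{BVD} derives the forward equation for the marginal density, and \citet{DBD} pass through the embedded jump chain and a theorem of \citet{C}. The most elementary proof we know of is the one given by \citet{YGC} for a harmonic flow. They first rule out explosion, then write the transition kernel as a sum over jump skeletons and pair each path with its time reversal.

The proof below looks at one jump only. The function $P_tf$, the expected value of $f$ at time $t$, may be very rough in space. Along a flow line, however, the first-jump formula gives an explicit derivative, and no other derivative is needed because the flow preserves volume. This yields $\int\rho\,P_tf=\int\rho f$ for every bounded Borel $f$, where $\rho$ is the proposed invariant density. Non-explosion is the case $f=1$.

\subsection{Outline}

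Section \ref{sec:background} records the two facts we use, volume preservation and the first-jump formula. Section \ref{sec:main} defines the sampler and proves the theorem. Section \ref{sec:extensions} treats other velocity updates, locally integrable $g$, and Liouville's theorem for non-smooth forces.

\section{Background}\label{sec:background}

\subsection{Deterministic Flows}

A \emph{solution} of $\dot z=b(z)$ is a locally absolutely continuous curve that satisfies the equation at almost every time. We say that the equation \emph{has a flow} if each initial point $z$ determines a unique solution $\phi_t(z)$, this solution exists for all $t\in\R$, and $(t,z)\mapsto\phi_t(z)$ is Borel. Uniqueness gives $\phi_{s+t}=\phi_s\circ\phi_t$.

\begin{prop}\textnormal{\textbf{[Liouville's theorem]}}\label{prop:liouville}
Let $F:\R^d\to\R^d$ be Borel and locally integrable. If the system $\dot x=v$, $\dot v=F(x)$ has a flow, then every $\phi_t$ preserves Lebesgue measure on $\R^{2d}$.
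\end{prop}

For continuously differentiable $F$ this is the textbook theorem, since the field $(v,F(x))$ has zero divergence \citep[Section 16]{A}. So that no smoothness assumption enters the main result, Section \ref{sec:rough} deduces the general statement from the textbook one.

\subsection{Piecewise Deterministic Markov Processes}

Following \citet{D84}, a PDMP is built from a flow $\phi_t$, a Borel rate $\lambda\ge0$ that is locally integrable along flow lines, and a Markov kernel $Q$. For a starting point $z$, write
\[
z_s=\phi_s(z),\qquad \Lambda_s=\int_0^s\lambda(z_r)\,dr .
\]
The process $Z_s$ follows $z_s$ until a time $T_1$ with $\mathbb P\{T_1>s\}=e^{-\Lambda_s}$. It then jumps to a point drawn from $Q(z_{T_1},\cdot)$ and starts afresh. This defines $Z_t$ up to the limit $T_\infty$ of the jump times. We do not assume that $T_\infty=\infty$.

For bounded Borel $f$, put
\[
P_tf(z)=\mathbb E_z\left[f(Z_t);\ t<T_\infty\right],\qquad
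Jf(z)=\lambda(z)\int f(z')\,Q(z,dz').
\]
The function $P_tf(z)$ is bounded by $\sup|f|$. It is Borel in $(t,z)$, because the construction is a Borel function of $t$, $z$ and a sequence of independent uniform variables. Either there is no jump by time $t$, or the first one occurs at some $r\le t$, with density $\lambda(z_r)e^{-\Lambda_r}$. Hence, for all $z$ and $t\ge0$,
\begin{equation}\label{eq:first}
P_tf(z)=e^{-\Lambda_t}f(z_t)+\int_0^te^{-\Lambda_r}\,(JP_{t-r}f)(z_r)\,dr .
\end{equation}

\section{Invariant Density of the Bouncy Hybrid Sampler}\label{sec:main}

Let $\pi=e^{-U}$ be a probability density on $\R^d$, let $\psi_d$ be the standard normal density, and set $\rho(x,v)=\pi(x)\psi_d(v)$. Write $a_\pm=\max\{\pm a,0\}$. Given a Borel field $g:\R^d\to\R^d$ and a constant $\lambda_0\ge0$, the BHS is the PDMP with state $z=(x,v)\in\R^{2d}$ and the following ingredients.

\begin{enumerate}
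\item The \emph{flow} is that of
\begin{equation}\label{eq:flow}
\dot x=v,\qquad \dot v=-\nabla U(x)+g(x).
\end{equation}
As in \citet{MS}, its existence is part of the definition of the sampler. (A flow for $t\ge0$ extends to $t<0$ by reversing the velocity.)

\item The \emph{rate} is $\lambda(x,v)=\langle v,g(x)\rangle_++\lambda_0$.

\item A \emph{jump} either reflects or refreshes the velocity:
\[
Jh(x,v)=\langle v,g(x)\rangle_+\,h(x,R(x)v)+\lambda_0\int h(x,w)\psi_d(w)\,dw .
\]
Here $R(x)$ is the reflection in the hyperplane orthogonal to $g(x)$, and $R(x)=I_d$ if $g(x)=0$.
\end{enumerate}

When $U$ is continuously differentiable, the rate is automatically locally integrable along flow lines, since $g(x_s)=\dot v_s+\nabla U(x_s)$ for almost every $s$.

\begin{remark}
The ingredients of the next proof are old. The reflection identity in its first step is the one used by \citet{BVD} and \citet{MS}. The first-jump formula, and the idea of differentiating only along the flow, belong to the theory of \citet{D84,D93}; see \citet{CPWF} for a use of that theory on samplers with non-smooth targets. The plan imitates the standard proof for finite Markov chains, in which the backward equation is summed against the candidate distribution \citep[Section 3.5]{N}. Our contribution is the observation that this plan can be carried out one flow line at a time, with no semigroup theory.
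\end{remark}

\begin{prop}\textnormal{\textbf{[Invariant density of BHS]}}\label{prop:main}
Suppose that $U$ is continuously differentiable and $\int\|g(x)\|\pi(x)\,dx<\infty$. If $Z_0$ has density $\rho$, then $T_\infty=\infty$ almost surely and $Z_t$ has density $\rho$ for every $t\ge0$.
\end{prop}

\begin{proof}
\emph{Reflection.} For bounded Borel $h$, define $Dh=(\lambda-\langle v,g\rangle)h-Jh$, that is,
\begin{align*}
Dh(x,v)={}&\langle v,g(x)\rangle_-\,h(x,v)-\langle v,g(x)\rangle_+\,h(x,R(x)v)\\
&+\lambda_0\Big(h(x,v)-\int h(x,w)\psi_d(w)\,dw\Big).
\end{align*}
The substitution $v\mapsto R(x)v$ preserves the Gaussian law and changes the sign of $\langle v,g(x)\rangle$, so the first two terms cancel on average. The last term is centered. Thus
\begin{equation}\label{eq:balance}
\int Dh(x,v)\,\psi_d(v)\,dv=0\qquad\text{for every }x.
\end{equation}

\emph{One flow line.} Fix $t>0$ and a Borel $f$ with $|f|\le1$, and let $h_s=P_{t-s}f$ for $0\le s\le t$. Fix $z$. Formula \eqref{eq:first} at the point $z_s$ and time $t-s$, multiplied by $e^{-\Lambda_s}$, reads
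\[
e^{-\Lambda_s}h_s(z_s)=e^{-\Lambda_t}f(z_t)+\int_s^te^{-\Lambda_r}\,Jh_r(z_r)\,dr .
\]
Therefore $s\mapsto h_s(z_s)$ is absolutely continuous, with derivative $(\lambda h_s-Jh_s)(z_s)$ almost everywhere. By \eqref{eq:flow}, the energy $U(x_s)+\|v_s\|^2/2$ is absolutely continuous with derivative $\langle v_s,g(x_s)\rangle$, so $\rho(z_s)$ has derivative $-\langle v_s,g(x_s)\rangle\rho(z_s)$. The product rule gives
\begin{equation}\label{eq:line}
(\rho f)(\phi_t(z))-(\rho\,P_tf)(z)=\int_0^t(\rho\,Dh_s)(\phi_s(z))\,ds .
\end{equation}

\emph{All flow lines.} Integrate \eqref{eq:line} over $z\in\R^{2d}$. Since every $\phi_s$ preserves Lebesgue measure,
\[
\int\rho f\,dz-\int\rho\,P_tf\,dz=\int_0^t\!\int\rho\,Dh_s\,dz\,ds=0,
\]
where the last equality is \eqref{eq:balance}. Fubini's theorem applies because $|Dh_s|\le\|v\|\,\|g(x)\|+2\lambda_0$, which is integrable against $\rho$. The choice $f=1$ gives $\mathbb P\{T_\infty>t\}=1$ for every $t$, and general $f$ then shows that $Z_t$ has density $\rho$.
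\end{proof}

\begin{remarks}\leavevmode
\begin{itemize}
\item \citet{MS} assume throughout that the expected number of jumps in a bounded interval is finite. The proof above needs no such assumption.
\item We read ``integrability of $g$'' as integrability against $\pi$, which is what makes the jump terms in the original proof finite for bounded test functions. Section \ref{sec:local} shows that, under their assumption on the jumps, local integrability suffices. This also covers integrability against Lebesgue measure.
\end{itemize}
\end{remarks}

\subsection{Particular Choices of $g$}

\begin{itemize}
\item \textbf{Bouncy Particle Sampler.} For $g=\nabla U$ the flow is the shear $(x,v)\mapsto(x+tv,v)$, which preserves volume by Fubini's theorem. The proof above is then complete without Proposition \ref{prop:liouville}, for every $U\in C^1$ with $\int\|\nabla U\|\pi\,dx<\infty$.

\item \textbf{Quadratic Bouncy Hybrid Sampler.} For an unconstrained Gaussian target and linear $g$, the system \eqref{eq:flow} is affine and all the hypotheses hold.

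\item \textbf{Randomized Hamiltonian Monte Carlo.} For $g=0$ the integrability condition is empty. If also $\lambda_0=0$, there are no jumps and $\rho$ is constant along the flow, so invariance of $\rho$ is equivalent to volume preservation. Some form of Liouville's theorem is therefore contained in any proof of Proposition \ref{prop:main}.
\end{itemize}

\section{Further Extensions}\label{sec:extensions}

\subsection{Other Velocity Updates}

The jump rule entered the proof only through \eqref{eq:balance} and the bound on $Dh$. Both remain true if a refreshment is any random update that preserves $\psi_d$, and a bounce is any random update $v\mapsto v'$ that preserves $\psi_d$ and satisfies $\langle v',g(x)\rangle=-\langle v,g(x)\rangle$. Indeed, for $v\sim\psi_d$,
\[
\mathbb E\big[\langle v,g(x)\rangle_+h(x,v')\big]
=\mathbb E\big[\langle v',g(x)\rangle_-h(x,v')\big]
=\mathbb E\big[\langle v,g(x)\rangle_-h(x,v)\big].
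\]
Proposition \ref{prop:main} thus extends to the stochastic bounces and the partial refreshments of \citet[Section 6]{MS}.

\subsection{Locally Integrable $g$}\label{sec:local}

\begin{prop}\textnormal{\textbf{[Invariance without a moment condition]}}
Suppose that $U$ is continuously differentiable and $g$ is locally integrable. If the BHS started from $\rho$ has $T_\infty=\infty$ almost surely, then $\rho$ is invariant.
\end{prop}

\begin{proof}
Let $0\le f\le1$, and let $\chi$ be the indicator of $\{\|x\|\le k\}$. Define $P^k_tf$ like $P_tf$, but discard the paths that jump at a position with $\|x\|>k$ by time $t$. Then \eqref{eq:first} holds for $P^k_tf$ with $\chi J$ in place of $J$. So does \eqref{eq:line}, with $h_s=P^k_{t-s}f\ge0$ and with $Dh_s$ replaced by
\[
\big(\langle v,g\rangle_-+\lambda_0\big)h_s-\chi Jh_s\ \ge\ \chi Dh_s .
\]
The function $\rho\chi Dh_s$ has an integrable bound independent of $s$, and its integral vanishes by \eqref{eq:balance}. Integrating over $z$ as before gives $\int\rho\,P^k_tf\le\int\rho f$. Let $k\to\infty$ to get $\int\rho\,P_tf\le\int\rho f$. Since $\int\rho\,P_t1=1$, the same bound for $1-f$ is the reverse inequality.
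\end{proof}

\subsection{Liouville's Theorem for Non-Smooth Forces}\label{sec:rough}

This subsection concerns only the differential equation, and is needed only when $g-\nabla U$ is not continuously differentiable. It is known that unique solvability yields invariance of a measure through the superposition principle; see \citet{AC} and \citet{KS}. We give a direct version of the smoothing and compactness argument behind that principle.

\begin{proof}[Proof of Proposition \ref{prop:liouville}]
Let $b(x,v)=(v,F(x))$, and let $B_k$ be the open ball of radius $k$ about the origin of $\R^{2d}$. Choose smooth, compactly supported $F_k$ such that $b_k(x,v)=(v,F_k(x))$ satisfies $\int_{B_k}\|b_k-b\|\,dz\le2^{-k}$. The flow $\phi^k$ of $b_k$ exists for all time and preserves volume, by the textbook case.

The function $\sum_kk\|b_k-b\|\mathbf 1_{B_k}$ is integrable. It therefore has an integrable, lower semicontinuous majorant $W:\R^{2d}\to[0,\infty]$: write it as $\sum_ic_i\mathbf 1_{E_i}$ with $c_i>0$, and enlarge each $E_i$ slightly to an open set. Thus $\|b_k-b\|\le W/k$ on $B_k$. Fix $t>0$ and set $I_k(z)=\int_0^tW(\phi^k_s(z))\,ds$, so that $\int I_k\,dz=t\int W\,dz$.

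\emph{Claim. If $I_k(z)\le C$ along a subsequence, then $\phi^k_t(z)\to\phi_t(z)$ along a further subsequence.}

Choose $m$ with $\phi_s(z)\in B_m$ for $0\le s\le t$. Let $\tau_k$ be the minimum of $t$ and the exit time of $\phi^k_s(z)$ from $B_m$, and put $\gamma_k(s)=\phi^k_{s\wedge\tau_k}(z)$. For $j>m$ and for $k\ge j$ in the subsequence, $\|b_k-b_j\|\le2W/j$ on $B_j$, so
\begin{equation}\label{eq:approx}
\Big\|\gamma_k(s)-z-\int_0^{s\wedge\tau_k}b_j(\gamma_k(r))\,dr\Big\|\le\frac{2C}{j},\qquad 0\le s\le t .
\end{equation}
Each $b_j$ is bounded on $B_m$ and $j$ is arbitrary, so these curves are equicontinuous. Pass to a subsequence on which $\gamma_k\to\gamma$ uniformly and $\tau_k\to\tau$. Lower semicontinuity and Fatou's lemma give $\int_0^\tau W(\gamma(r))\,dr\le C$. Letting $k\to\infty$ in \eqref{eq:approx} and then replacing $b_j$ by $b$, we find
\[
\Big\|\gamma(s)-z-\int_0^sb(\gamma(r))\,dr\Big\|\le\frac{3C}{j},\qquad 0\le s\le\tau,
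\]
for every $j>m$. By uniqueness, $\gamma(s)=\phi_s(z)$ on $[0,\tau]$. In particular $\gamma_k(\tau_k)\to\phi_\tau(z)\in B_m$. Hence $\tau_k=t$ for large $k$, and the claim follows.

For an open set $O$ and $\varepsilon>0$, we deduce that
\[
\mathbf 1_O(\phi_t(z))\le\liminf_{k\to\infty}\big(\mathbf 1_O(\phi^k_t(z))+\varepsilon I_k(z)\big).
\]
Indeed, if the right side is less than $1$, then $\phi^k_t(z)\notin O$ and $I_k(z)\le1/\varepsilon$ along a subsequence, and the claim gives $\phi_t(z)\notin O$. Integrate, apply Fatou's lemma and let $\varepsilon\to0$ to obtain $|\phi_t^{-1}(O)|\le|O|$, where $|\cdot|$ denotes volume. Outer regularity extends this to all Borel sets. The same argument for $-b$ gives the same bound for the inverse map $\phi_{-t}$, and the two bounds force equality.
\end{proof}

\section{Conclusion}

Invariance of the Bouncy Hybrid Sampler follows by integrating the single identity \eqref{eq:line}. The flow contributes volume preservation, and the jumps contribute the Gaussian symmetry \eqref{eq:balance}. Because the identity holds for all bounded Borel functions, there is no class of test functions to justify and no separate non-explosion estimate to prove. Uniqueness of the invariant law and rates of convergence are different questions, which this argument does not address.

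\end{document}
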